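# Entropy-Regularized Natural Policy Gradient with Linear Function Approximation: Tight Error Floors and Exact Convergence under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantees for natural policy gradient (NPG) with linear function approximation stop at an error floor of order $\sqrt\epsilon$, where $\epsilon$ is the mean-squared compatible approximation error. We determine the worst-case floor of the entropy-regularized NPG with averaging of Cayci, He and Srikant, run with a constant step-size. Under their weakest assumption, the last iterate converges *linearly* to a floor of order $\min\{\epsilon/\lambda,\sqrt\epsilon\}$, where $\lambda$ is the temperature. A lower bound matches this floor, with all its problem-dependent factors, up to an absolute constant. We then prove that the floor *vanishes* below explicit positive thresholds on the approximation error: the algorithm converges linearly to the best policy in its parameter set although the model is misspecified. Two of these thresholds need no concentrability or Fisher conditioning, and both are optimal up to absolute constants. A sample-based version comes within $\varepsilon$ of these floors using $\tilde O(1/\varepsilon)$ transitions.

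**Keywords.** reinforcement learning, natural policy gradient, entropy regularization, misspecification

## 1. Introduction

Policy gradient methods solve reinforcement learning problems by local search over a parametric family of policies. Natural policy gradient (NPG) [12] obtains its search direction from a least-squares fit of the current action values. In large Markov decision processes (MDPs), this fit uses few features and leaves a nonzero residual. An entropy bonus is often added to the objective to keep the policies exploratory.

Cayci, He and Srikant [5] analyzed this combination for log-linear policies. Let $\gamma$ be the discount factor, $C$ the concentrability coefficient of the optimal state distribution, and $p$ the least action probability of the iterates. Let $\epsilon(R)$ be the mean-squared residual of the fit over a ball of radius $R$. Their main theorem bounds the optimality gaps $\Delta_t$ by

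$$
\min_{t<T}\Delta_t\le\sqrt{\frac{2C\epsilon(R)}{(1-\gamma)^3p}}+\frac{2R^2(1+\log T)}{(1-\gamma)\lambda T}.\tag{1.1}
$$

They also obtain a linear rate, again with a square-root floor, assuming a nonsingular Fisher matrix and concentrability along the whole trajectory.

The gap in (1.1) is measured against the best *log-linear* policy. The limited expressiveness of the policy class therefore does not explain the floor. In this paper, we ask how large the floor really is, and when it is present at all.

### 1.1. Main Contributions

We study the algorithm behind (1.1), changing only its step-size to a constant.

- *Linear convergence to a smaller floor:* Under the assumption of (1.1) alone, the last iterate converges linearly, at a rate independent of $C$, of $p$ and of the Fisher matrix (Theorem 3.6). Up to an absolute constant, the floor is
$$
\min\left\{\frac{C\epsilon(R)}{\lambda(1-\gamma)^2\,p\log(e/p)},\ \sqrt{\frac{C\epsilon(R)}{(1-\gamma)^3p}}\right\}.
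$$
- *A matching lower bound:* This expression cannot be improved by more than an absolute constant (Theorem 3.7).
- *Exact convergence under misspecification:* If $\epsilon(R)$ is below an explicit positive threshold, there is no floor (Theorem 3.10). The same holds, with no concentrability assumption, if the residuals at the iterates and at the optimum are at most $\lambda\sqrt{1-\gamma}/32$ pointwise. A smaller threshold suffices when only the iterates are controlled. Both pointwise thresholds have the optimal order (Proposition 3.11).

Section 4 extends the upper bounds to sampled updates.

### 1.2. Related Work

*NPG with function approximation:* Agarwal et al. [1] introduced the analysis of NPG through compatible approximation errors. Linear rates for the unregularized objective were proved in [2, 3, 21] with increasing step-sizes. Those rates depend on a distribution mismatch coefficient, and the floors scale with the root-mean-square error. Nanda and Chen [18] obtain a geometric rate with a floor proportional to the sup-norm error. Chen, Šiška and Szpruch [7] prove linear convergence of the regularized policy gradient flow under exact realizability.

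*NPG/PG in the tabular setting:* Linear convergence under regularization is established in [6, 14, 16, 22]. Our Lyapunov function adds the value gap to the Kullback-Leibler potential of [1, 5], a combination used by Lan [14].

*Fast rates from regularization:* It is known that regularization can make suboptimality quadratic in an estimation error. See [23] for contextual bandits and [11] for misspecified online learning. Labbi et al. [13] obtain $\tilde O(1/\varepsilon)$ sample complexity for a regularized actor-critic method. Theorem 3.6 exploits the same curvature. Curvature alone, however, leaves a positive floor whenever the residual is nonzero.

*Convergence without a floor:* Exact optimality is known under structural conditions. These include closure under policy improvement [4], variational gradient dominance [20], and reward-ordering conditions in unregularized bandits [15]. Naskar et al. [19] change the regression distribution and obtain a floor given by a signed mean error under the comparator. To our knowledge, it has not been shown before that a small compatible approximation error by itself gives exact best-in-class convergence of regularized NPG in MDPs. The mechanism resembles the local convergence of the Gauss-Newton method on small-residual problems [8], but our result is global.

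### 1.3. Notation

We write $\mathrm{KL}$ and $\chi^2$ for the Kullback-Leibler and chi-square divergences, and $x_+=\max\{x,0\}$. For a function $v(s,a)$ and a policy $\pi$, we put $v_s=v(s,\cdot)$ and $\pi_s=\pi(\cdot|s)$. The relation $\pi\ge p$ holds entrywise. For a distribution $\rho$, we write $\langle u,v\rangle_\rho=\mathbb E_\rho[uv]$ and $\|v\|_\rho^2=\langle v,v\rangle_\rho$. Inner products without a subscript are Euclidean.

## 2. System Model and Algorithms

The model and the update rule are those of [5].

### 2.1. Markov Decision Processes

Let $(\mathbb S,\mathbb A,\mathcal P,r,\gamma)$ be a finite MDP with $|\mathbb A|\ge2$, rewards in $[0,r_{\max}]$ and initial distribution $\mu$. Put $H=1/(1-\gamma)$. We discard states unreachable from $\mu$, and we consider only policies that give every action positive probability. The visitation distributions

$$
\nu^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s),\qquad \rho^\pi(s,a)=\nu^\pi(s)\pi(a|s)
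$$

are then positive, and $\nu^\pi\ge\mu/H$.

**Entropy regularization:** For $\lambda>0$, define

$$
V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\lambda\log\pi(a_t|s_t)\big)\,\Big|\,s_0=s\Big].
$$

The normalized objective is $J(\pi)=(1-\gamma)V^\pi(\mu)=\mathbb E_{\rho^\pi}[r-\lambda\log\pi]$.

**Soft Q-function:** Let $Q^\pi=r+\gamma\mathcal PV^\pi$, so that $0\le Q^\pi\le Q_{\max}:=H(r_{\max}+\lambda\log|\mathbb A|)$. The functions

$$
A^\pi=Q^\pi-\lambda\log\pi-V^\pi,\qquad \Xi^\pi(s,a)=Q^\pi(s,a)-\langle\pi_s,Q^\pi_s\rangle
$$

are *centered*: they have mean zero under $\pi_s$ for every $s$.

Put $D(\pi'\|\pi)=\mathbb E_{s\sim\nu^{\pi'}}\mathrm{KL}(\pi'_s\|\pi_s)$. The flow equation $\nu^{\pi'}=(1-\gamma)\mu+\gamma\mathcal P^\top\rho^{\pi'}$ gives the performance difference identity

$$
\mathbb E_{\rho^{\pi'}}A^\pi=\mathbb E_{\rho^{\pi'}}[r-\lambda\log\pi]-J(\pi)=J(\pi')-J(\pi)+\lambda D(\pi'\|\pi).\tag{2.1}
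$$

**Policy parameterization:** Given features $\phi_{s,a}\in\mathbb R^d$ with $\|\phi_{s,a}\|_2\le1$, let $\pi_\theta(a|s)\propto\exp(\theta^\top\phi_{s,a})$. We exclude the trivial case in which $\pi_\theta$ does not depend on $\theta$.

**Objective:** Fix $R>0$ and let $\Theta=\{\theta:\|\theta\|_2\le R/\lambda\}$. We write $\theta^\star$ for a maximizer of $J(\pi_\theta)$ over $\Theta$, and $\pi^\star=\pi_{\theta^\star}$. If a maximizer over $\mathbb R^d$ exists, as assumed in [5], then $\pi^\star$ is a best log-linear policy for all large enough $R$.

### 2.2. Policy Gradient Theorem and Compatible Function Approximation

The score is $\psi_\theta(s,a)=\phi_{s,a}-\sum_{a'}\pi_\theta(a'|s)\phi_{s,a'}$. With $\rho_\theta=\rho^{\pi_\theta}$, the Fisher matrix is $G_\theta=\mathbb E_{\rho_\theta}[\psi_\theta\psi_\theta^\top]$. We have

$$
A^{\pi_\theta}=\Xi^{\pi_\theta}-\lambda\psi_\theta^\top\theta,\qquad \nabla_\theta J(\pi_\theta)=\mathbb E_{\rho_\theta}[\psi_\theta A^{\pi_\theta}].\tag{2.2}
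$$

The first identity follows by centering $\log\pi_\theta$, and the second is the regularized policy gradient theorem [5]. Define the regression loss, a minimizer and its *residual* by

$$
L(w,\theta)=\|\psi_\theta^\top w-\Xi^{\pi_\theta}\|_{\rho_\theta}^2,\qquad w_\theta\in\arg\min_{\|w\|_2\le R}L(w,\theta),\qquad \xi_\theta=\psi_\theta^\top w_\theta-\Xi^{\pi_\theta}.
$$

The residual is centered and does not depend on the choice of minimizer. First-order optimality gives

$$
\langle\xi_\theta,\psi_\theta^\top(w-w_\theta)\rangle_{\rho_\theta}\ge0\qquad\text{whenever }\|w\|_2\le R.\tag{2.3}
$$

### 2.3. Entropy-Regularized NPG with Averaging

> **Algorithm 1.** Start from $\theta_0=0$. For $t=0,1,\dots$, compute $w_{\theta_t}$ and set $\theta_{t+1}=(1-\eta\lambda)\theta_t+\eta w_{\theta_t}$.

When the constraint is inactive, (2.2) shows that $G_\theta(w_\theta-\lambda\theta)=\nabla_\theta J(\pi_\theta)$, so this is a natural gradient step. We write $\pi_t=\pi_{\theta_t}$. Throughout, the step-size is a constant satisfying

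$$
0<\eta\le\min\Big\{\frac1{16M\sqrt H},\ \frac{\lambda}{128HR^2}\Big\},\qquad M=Q_{\max}+2R+\lambda.\tag{2.4}
$$

## 3. Main Results

We first determine the worst-case floor, and then give conditions under which it vanishes.

### 3.1. Linear Convergence with a Tight Error Floor

A *comparator* is any policy $\pi^\circ$ with $J(\pi^\circ)\ge J(\pi^\star)$. Examples are $\pi^\star$, the best log-linear policy used in [5], and the unrestricted optimal policy. We put $\Delta_t=V^{\pi^\circ}(\mu)-V^{\pi_t}(\mu)$.

**Assumption 3.1 (State concentrability).** There is $C<\infty$ with $\nu^{\pi^\circ}\le C\mu$.

**Lemma 3.2 (Persistence of excitation, cf. [5]).** *All iterates lie in $\Theta$. Every $\theta\in\Theta$ satisfies $\pi_\theta\ge p_0:=e^{-2R/\lambda}/|\mathbb A|$.*

*Proof.* Since $\eta\lambda\le1$, the point $\theta_{t+1}$ is a convex combination of $\theta_t$ and $w_{\theta_t}/\lambda\in\Theta$. The second claim follows from $|\theta^\top\phi_{s,a}|\le R/\lambda$. ∎

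Let $p>0$ be any number with $\pi_t\ge p$ for all $t$, and put

$$
b=\log(e/p),\qquad \Gamma=CH/p.
$$

**Definition 3.3 (Approximation errors).** For $\tau\ge0$, let

$$
\epsilon_\tau(R)=\sup_{t\ge0}\ \mathbb E_{\rho_{\theta_t}}\big[(|\xi_{\theta_t}|-\tau)_+^2\big].
$$

The error of [5] is $\epsilon(R):=\epsilon_0(R)$. Clearly $\epsilon_\tau(R)\le\epsilon(R)$.

**Definition 3.4 (Lyapunov function).** For $\theta\in\Theta$, let

$$
\Phi(\theta)=D(\pi^\circ\|\pi_\theta),\qquad W(\theta)=J(\pi^\circ)-J(\pi_\theta)+\lambda\Phi(\theta).
$$

Thus $W\ge\lambda\Phi\ge0$. The effect of the residual on $W$ is measured by

$$
X(\theta)=-\mathbb E_{\rho^{\pi^\circ}}\xi_\theta-\frac{N(\theta)}\lambda,\qquad N(\theta)=\langle\xi_\theta,\psi_\theta^\top(\lambda\theta-w_\theta)\rangle_{\rho_\theta}.
$$

By (2.3), $N\ge0$ on $\Theta$. The next lemma allows inexact regression, for use in Section 4.

**Lemma 3.5 (Lyapunov drift).** *Let $\theta\in\Theta$ with $\pi_\theta\ge p$, and let $\|\hat w\|_2\le R$. Put $\zeta=L(\hat w,\theta)-L(w_\theta,\theta)$ and $\theta^+=(1-\eta\lambda)\theta+\eta\hat w$. Under Assumption 3.1,*

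$$
W(\theta^+)\le\big(1-\tfrac34\eta\lambda\big)W(\theta)+\eta\lambda X(\theta)+9\eta\Gamma\zeta.\tag{3.1}
$$

*If $\zeta=0$, the last term is absent and Assumption 3.1 is not needed.*

The drift bound behind (1.1) contains an additive term of order $\eta^2R^2$, which is controlled by a decaying step-size. In (3.1), the second-order terms are absorbed by the gain in value and by the contraction.

**Theorem 3.6 (Linear convergence).** *Under Assumption 3.1, Algorithm 1 satisfies, for every $T\ge0$,*

$$
\Delta_T+\lambda H\Phi(\theta_T)\le Hr_{\max}\Big(1-\frac{\eta\lambda}2\Big)^T+H\mathcal E,\tag{3.2}
$$

*where*

$$
\mathcal E=\min\Big\{\frac{8\Gamma\epsilon(R)}{\lambda b},\ \frac43\sqrt{\Gamma\epsilon(R)}\Big\}.
$$

**Theorem 3.7 (Matching lower bound).** *Let $\gamma\in[\frac12,1)$ and $\lambda,\epsilon>0$. Let $n\ge12$ be an integer, $2\le C\le n$ and $p=1/n$. There is an MDP with five states, $n$ actions and $d=1$ such that the following holds for $\pi^\circ=\pi^\star$, all sufficiently large $R$, and any step-sizes. Assumption 3.1 holds with constant $C$, all iterates satisfy $\pi_t\ge p$, we have $\epsilon(R)\le\epsilon$, and*

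$$
\Delta_t\ge\frac H{14000}\min\Big\{\frac{\Gamma\epsilon}{\lambda b},\ \sqrt{\Gamma\epsilon}\Big\}\qquad\text{for every }t.
$$

Lemma 3.5 and Theorem 3.6 are proved in Appendix B, and Theorem 3.7 in Appendix C.

**Remark 3.8 (Comparison with (1.1)).** The floor in (1.1) equals $H\sqrt{2\Gamma\epsilon(R)}$. In both results, $p$ and $\epsilon(R)$ refer to the algorithm's own iterates. As a function of these quantities, our floor is never larger, and it is linear in $\epsilon(R)$ when the error is small. It is approached geometrically by the last iterate. The additional assumptions used for the linear rate in [5] are not needed.

### 3.2. Exact Convergence under Misspecification

Theorem 3.6 bounds the residual's effect through its size alone. A least-squares residual has more structure: when the constraint is inactive, it is orthogonal to the log-ratio of any two log-linear policies. To use this fact, define

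$$
\mathcal R_{\pi',\pi}(v)=\mathbb E_{s\sim\nu^{\pi'}}\langle\pi'_s-\pi_s,v_s\rangle-\big\langle v,\log(\pi'/\pi)\big\rangle_{\rho^\pi}.
$$

This functional is linear in $v$. If $v$ is centered under $\pi$, its first term equals $\mathbb E_{\rho^{\pi'}}v$. The next lemma shows that $\mathcal R$ is of *second* order in the distance between the policies.

**Lemma 3.9 (Second-order transfer).** *Write $D=D(\pi'\|\pi)$, $\bar D=D(\pi\|\pi')$ and $\mathcal R=\mathcal R_{\pi',\pi}$.*

*(a) Always, $|\mathcal R(v)|\le2\sqrt H\,\|v\|_\infty(D+\bar D)$.*

*(b) If $\pi'\ge p$, then $|\mathcal R(v)|\le6bH\|v\|_\infty D$.*

*(c) If $\pi,\pi'\ge p$ and $\nu^{\pi'}\le C\mu$, then $|\mathcal R(v)|\le5\sqrt{\Gamma D}\,\|v\|_{\rho^\pi}$.*

*(d) Under the hypotheses of (c), suppose that $\pi=\pi_\theta$ and $\pi'=\pi_{\theta'}$. If $\sigma$ is the least nonzero eigenvalue of $G_{\theta'}$, then $|\mathcal R(v)|\le\sqrt{18(H+b^2)\Gamma/\sigma}\;\|v\|_{\rho^\pi}D$.*

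The proof is in Appendix A. The lemma implies that a small residual weakens the contraction in (3.1) without creating a floor.

**Theorem 3.10 (Exact convergence).** *Let $\pi^\circ=\pi^\star$, and choose $p$ so that also $\pi^\star\ge p$; the choice $p=p_0$ always works. Let $\sigma$ be the least nonzero eigenvalue of $G_{\theta^\star}$, and put*

$$
\tau_1=\frac{\lambda(1-\gamma)}{48\,b},\qquad \tau_2=\frac{\lambda\sqrt{1-\gamma}}{32}.
$$

*Under Assumption 3.1, the bound (3.2) holds with each of the following values of $\mathcal E$.*

*(i) $\mathcal E=0$, provided that $\displaystyle\epsilon(R)\le\frac{\lambda^2\sigma}{288(H+b^2)\Gamma}$.*

*(ii) $\mathcal E=100\,\Gamma\epsilon_{\tau_1}(R)/\lambda$, with no further condition.*

*(iii) $\mathcal E=100\,\Gamma\epsilon_{\tau_2}(R)/\lambda$, provided that $\|\xi_{\theta^\star}\|_\infty\le\tau_2$.*

*Moreover, suppose that $\sup_t\|\xi_{\theta_t}\|_\infty\le\tau_1$, or that both $\sup_t\|\xi_{\theta_t}\|_\infty\le\tau_2$ and $\|\xi_{\theta^\star}\|_\infty\le\tau_2$. Then, even without Assumption 3.1,*

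$$
\max_{\theta\in\Theta}V^{\pi_\theta}(\mu)-V^{\pi_T}(\mu)\le\frac{r_{\max}}{1-\gamma}\Big(1-\frac{\eta\lambda}2\Big)^T.
$$

The proof is in Appendix B. The following result, proved in Appendix C, shows that the pointwise thresholds can be enlarged by at most absolute constants.

**Proposition 3.11 (Sharpness of the thresholds).** *Let $\gamma\in[\frac12,1)$, $\lambda>0$, $R\ge\lambda$, $\pi^\circ=\pi^\star$ and $p=p_0$. In each case below, there is an MDP with four states, two actions, $d=1$ and $\mu>0$ in which $\Delta_t=\Delta_0>0$ for all $t$.*

*(a) If $R/\lambda\ge\frac12\log H$, the MDP can be chosen with $\sup_t\|\xi_{\theta_t}\|_\infty\le2304\,\tau_1$.*

*(b) The MDP can be chosen with $\sup_{\theta\in\Theta}\|\xi_\theta\|_\infty\le576\,\tau_2$, with $C=2$, with $\sigma$ arbitrarily small, and with $\epsilon(R)\le384HR^2\sigma$.*

Part (b) also shows that the linear dependence on $\sigma$ in Theorem 3.10(i) is necessary. We do not claim that the other factors in that threshold are optimal.

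**Remark 3.12 (Robustness of realizability).** Suppose that $\mu>0$. Suppose also that for each $\theta\in\Theta$, some $w$ with $\|w\|_2\le R$ satisfies $\|Q^{\pi_\theta}-\phi^\top w\|_\infty\le\delta$. Then $\epsilon(R)\le\delta^2$. We may take $C=1/\min_s\mu(s)$, and

$$
G_{\theta^\star}\succeq\frac{p_0|\mathbb A|}H\,\mathbb E_{s\sim\mu}\mathrm{Cov}_{a\sim\mathrm{Unif}(\mathbb A)}(\phi_{s,a}),
$$

where both sides have the same kernel. Hence the threshold in (i) has a positive lower bound independent of $r$ and $\mathcal P$. Exact best-in-class convergence therefore survives every sufficiently small violation of realizability.

## 4. Sample-Based NPG with Entropy Regularization

We now replace $w_{\theta_t}$ by an estimate from $n\ge2$ independent rollouts of $\pi_t$.

**Critic:** Draw $(s_0,a_0)\sim\rho_{\theta_t}$ by stopping a trajectory from $\mu$ at a geometric time, as in [1]. Continue under $\pi_t$ for $K$ further steps, where $K$ is independent and $\mathbb P(K=k)=(1-\gamma)\gamma^k$. With $\mathrm{Ent}$ denoting Shannon entropy, set

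$$
Y=H\big(r(s_K,a_K)+\lambda\mathbf 1\{K\ge1\}\,\mathrm{Ent}(\pi_t(\cdot|s_K))\big).
$$

Each sample costs $O(H)$ transitions in expectation.

**Actor:** Run the online Newton step [10] over $\{\|w\|_2\le R\}$ on the $n$ losses $(\psi_{\theta_t}(s_0,a_0)^\top w-Y)^2$. Use the average $\hat w_t$ of its iterates in Algorithm 1.

Since the trajectory is now random, we take $p=p_0$ and replace each supremum over the iterates by a supremum over $\Theta$.

**Proposition 4.1.** *Under Assumption 3.1, let $\mathcal E$ be any value provided by Theorem 3.6 or Theorem 3.10. For an absolute constant $c$,*

$$
\mathbb E\Delta_T\le Hr_{\max}\Big(1-\frac{\eta\lambda}2\Big)^T+H\mathcal E+\frac{cH\Gamma M^2d\log n}{\lambda n}.
$$

The proof is in Appendix D.

**Remark 4.2 (Sample complexity).** An expected gap of $H\mathcal E+\varepsilon$ is reached with $\tilde O\big(H^2\Gamma M^2d/(\eta\lambda^2\varepsilon)\big)$ expected transitions. For their temporal-difference implementation, the authors of [5] report $O(\varepsilon^{-5})$ samples, or $\tilde O(\varepsilon^{-3})$ under rank conditions, to come within $\varepsilon$ of a square-root floor. Our bound needs no rank condition, but it depends explicitly on $d$.

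## 5. Conclusion and Future Work

With a constant step-size, entropy-regularized NPG with averaging converges linearly under state concentrability alone. Its worst-case floor is linear in the mean-squared approximation error when that error is small. Below explicit thresholds, the floor relative to the best policy in $\Theta$ is zero.

Our lower bounds use instances in which the prescribed initialization is a fixed point, and Theorem 3.7 obtains a small $p$ from a large action set. It remains to determine the worst-case floor under random initialization, and with few actions at low temperature.

## Appendix A. Omitted Proofs

### A.1. Divergence Inequalities

Let $F(x)=e^x-1-x\ge0$.

**Lemma A.1.** *Let $P,P'$ be positive distributions on $\mathbb A$, and let $\ell=\log(P'/P)$.*

*(a) If $P\ge p$, then $\chi^2(P'\|P)\le p^{-1}\min\{1,4\,\mathrm{KL}(P'\|P)/b\}$.*

*(b) If $P'\ge p$, then $\mathrm{KL}(P\|P')\le b\min\{1,\mathrm{KL}(P'\|P)\}$ and $\mathbb E_P\ell^2\le2b\,\mathrm{KL}(P\|P')$.*

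*Proof.* (a) First, $\chi^2(P'\|P)\le\sum_aP'(a)^2/P(a)\le1/p$. Next, for $0<x\le y:=1/p$, Taylor's formula gives

$$
x\log x-x+1=(x-1)^2\int_0^1\frac{(1-u)\,du}{1+u(x-1)}\ge(x-1)^2\frac{\log y}{2(y-1)}.
$$

For the inequality, replace $x$ by $y$ in the integral and apply Chebyshev's integral inequality to its two decreasing factors. Also,

$$
\frac{\log y}{y-1}\ge\frac{\max\{1,\log y\}}y\ge\frac{pb}2.
$$

Now set $x=P'(a)/P(a)$ and average under $P$.

(b) We have $\ell\ge1-b$, so $\mathrm{KL}(P\|P')\le b$. Let $F_1(x)=xe^x-e^x+1$. Then $\mathbb E_PF(\ell)=\mathrm{KL}(P\|P')$ and $\mathbb E_PF_1(\ell)=\mathrm{KL}(P'\|P)$. It therefore suffices to show that $x^2/(2b)\le F(x)\le bF_1(x)$ for $x\ge1-b$.

For $x\ge0$, this follows from $x^2/2\le F(x)\le F_1(x)$. For $x=-y$ with $0\le y\le b-1$, it follows from

$$
F(-y)=\int_0^y(1-e^{-u})\,du\ge\int_0^y\frac{u\,du}{1+u}\ge\frac{y^2}{2(1+y)}
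$$

and $(1+y)F_1(-y)-F(-y)=2-(2+2y+y^2)e^{-y}\ge0$. ∎

In the rest of this appendix, $\nu,\rho$ belong to $\pi$ and $\nu',\rho'$ belong to $\pi'$. We put $\ell=\log(\pi'/\pi)$ and use $D,\bar D$ as in Lemma 3.9. The next lemma combines the occupancy bound of [17, Lemma A.1] with a standard Hellinger change of measure (see, e.g., [9]).

**Lemma A.2.** *For all policies $\pi,\pi'$ and all $g:\mathbb S\to[0,\infty)$,*

$$
\sum_s\big(\sqrt{\nu'(s)}-\sqrt{\nu(s)}\big)^2\le\gamma H\min\{D,\bar D\},\tag{A.1}
$$

$$
\mathbb E_{\nu'}g\le2\,\mathbb E_\nu g+2\gamma H\|g\|_\infty\min\{D,\bar D\}.\tag{A.2}
$$

*If $\pi'\ge p$, then*

$$
\bar D\le2bHD.\tag{A.3}
$$

*If $\pi\ge p$ and $\nu'\le C\mu$, then for every $v$,*

$$
\big|\mathbb E_{\nu'}\langle\pi'_s-\pi_s,v_s\rangle\big|\le\sqrt\Gamma\,\min\{1,2\sqrt{D/b}\}\,\|v\|_\rho.\tag{A.4}
$$

*Proof.* The flow equation, joint convexity, data processing and the chain rule give

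$$
\mathrm{KL}(\nu'\|\nu)\le\gamma\,\mathrm{KL}(\rho'\|\rho)=\gamma\,\mathrm{KL}(\nu'\|\nu)+\gamma D.
$$

Thus $\mathrm{KL}(\nu'\|\nu)\le\gamma HD$. The left side of (A.1) is symmetric and is at most $\mathrm{KL}(\nu'\|\nu)$, which proves (A.1). Inequality (A.2) follows from $\nu'\le2\nu+2(\sqrt{\nu'}-\sqrt\nu)^2$.

Apply (A.2) with the policies exchanged and $g(s)=\mathrm{KL}(\pi_s\|\pi'_s)$. By Lemma A.1(b), $\bar D\le2bD+2\gamma HbD=2bHD$.

Finally, Cauchy-Schwarz gives

$$
\langle\pi'_s-\pi_s,v_s\rangle^2\le\chi^2(\pi'_s\|\pi_s)\,\mathbb E_{\pi_s}v_s^2.\tag{A.5}
$$

For (A.4), apply Cauchy-Schwarz over $s$, then Lemma A.1(a) and $\nu'\le CH\nu$. ∎

### A.2. Proof of Lemma 3.9

Since $\pi'-\pi-\pi\ell=\pi F(\ell)$, we have $\mathcal R(v)=I_1+I_2$, where

$$
I_1=\sum_s(\nu'-\nu)(s)\langle\pi'_s-\pi_s,v_s\rangle,\qquad I_2=\mathbb E_\rho[vF(\ell)].
$$

Note that $\mathbb E_\rho F(\ell)=\bar D$. Factoring $\nu'-\nu$ as a difference of squares and using (A.1),

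$$
I_1^2\le2\gamma H\min\{D,\bar D\}\sum_s(\nu'+\nu)(s)\langle\pi'_s-\pi_s,v_s\rangle^2.\tag{A.6}
$$

By Pinsker's inequality in both directions, the last sum is at most $2\|v\|_\infty^2(D+\bar D)$. Hence

$$
|\mathcal R(v)|\le\|v\|_\infty\Big(2\sqrt{\gamma H\min\{D,\bar D\}(D+\bar D)}+\bar D\Big).\tag{A.7}
$$

(a) The bracket in (A.7) is at most $(\sqrt{2\gamma H}+1)(D+\bar D)$. Since $\gamma H+1=H$, Cauchy-Schwarz gives $\sqrt{2\gamma H}+1\le\sqrt{3H}$.

(b) By (A.3), $D+\bar D\le3bHD$. The bracket is therefore at most $(2\sqrt{3b}+2b)HD\le6bHD$.

(c) We use the definition of $\mathcal R$. By (A.4), its first term is at most $2\sqrt{\Gamma D}\|v\|_\rho$ in absolute value. For the second term, Lemma A.1(b), (A.3), $b^2\le2/p$ and $C\ge1$ give

$$
\|\ell\|_\rho^2\le2b\bar D\le4b^2HD\le8\Gamma D.
$$

The claim follows from $2+\sqrt8\le5$.

(d) Let $z$ be the projection of $\theta'-\theta$ onto the range of $G_{\theta'}$. If $G_{\theta'}x=0$, then $\phi_{s,a}^\top x$ is independent of $a$, because $\rho'>0$. Thus $\ell(s,a)-\phi_{s,a}^\top z$ depends only on $s$. Lemma A.1(b), with the policies exchanged, gives

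$$
\sigma\|z\|_2^2\le z^\top G_{\theta'}z=\mathbb E_{\nu'}\mathrm{Var}_{\pi'_s}(\ell_s)\le\mathbb E_{\rho'}\ell^2\le2bD.
$$

By Hoeffding's lemma, for every $s$,

$$
\mathrm{KL}(\pi_s\|\pi'_s)=\log\mathbb E_{\pi_s}e^{\psi_\theta^\top z}\le\tfrac12\|z\|_2^2\le bD/\sigma.
$$

The same bound holds for $\mathrm{KL}(\pi'_s\|\pi_s)$. Lemma A.1(a) then yields $\chi^2(\pi'_s\|\pi_s)\le4D/(p\sigma)$. With (A.5), (A.6) and $\nu'+\nu\le2CH\nu$, we obtain

$$
|I_1|\le4\sqrt{H\Gamma/\sigma}\,\|v\|_\rho D.
$$

Next, $pF(\ell(s,a))\le\mathrm{KL}(\pi_s\|\pi'_s)\le bD/\sigma$. By (A.3),

$$
\mathbb E_\rho F(\ell)^2\le\frac{bD}{p\sigma}\bar D\le\frac{2b^2\Gamma D^2}\sigma,
$$

so $|I_2|\le b\sqrt{2\Gamma/\sigma}\,\|v\|_\rho D$. Finally, $4\sqrt H+\sqrt2\,b\le\sqrt{18(H+b^2)}$. ∎

## Appendix B. Convergence Analysis of Entropy-Regularized NPG

### B.1. Proof of Lemma 3.5

We omit $\theta$ from the notation. The superscripts $+$ and $\circ$ refer to $\pi_{\theta^+}$ and $\pi^\circ$. Define the centered functions

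$$
f=\psi^\top(\hat w-\lambda\theta),\qquad u=\psi^\top(\hat w-w_\theta).
$$

By (2.2), $f=A+\xi+u$ and $\|A\|_\infty\le Q_{\max}+2R$. By (2.3),

$$
\zeta=\|u\|_\rho^2+2\langle\xi,u\rangle_\rho\ge\|u\|_\rho^2.\tag{B.1}
$$

Since $\|\hat w-\lambda\theta\|_2\le2R$, we have $|f|\le4R$ and $\mathbb E_{\pi_s}f_s^2\le4R^2$. Condition (2.4) gives $\eta R\sqrt H\le1/32$, so $|\eta f|\le1$.

**Step 1: second-order terms.** Put $k(s)=\mathrm{KL}(\pi_s\|\pi_s^+)$ and $k^+(s)=\mathrm{KL}(\pi_s^+\|\pi_s)$. Then $\log(\pi^+/\pi)=\eta f-k$. Using $x(e^x-1)\le2x^2$ for $|x|\le1$,

$$
k(s)+k^+(s)=\mathbb E_{\pi_s^+}[\eta f_s]=e^{-k(s)}\mathbb E_{\pi_s}\big[\eta f_s(e^{\eta f_s}-1)\big]\le2\eta^2\mathbb E_{\pi_s}f_s^2\le8\eta^2R^2.
$$

Inequality (A.2) gives $D(\pi^+\|\pi)\le2\mathbb E_\nu k^++16H\eta^2R^2\,\mathbb E_\nu k$. As $16H\eta^2R^2\le1$,

$$
D(\pi^+\|\pi)+D(\pi\|\pi^+)\le2\,\mathbb E_\nu[k+k^+]\le4\eta^2\|f\|_\rho^2.\tag{B.2}
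$$

Applying (A.2) to $\pi^\circ$ and $\pi$, and using (2.4),

$$
\mathbb E_{\nu^\circ}k\le4\eta^2\|f\|_\rho^2+16H\eta^2R^2\Phi\le4\eta^2\|f\|_\rho^2+\tfrac18\eta\lambda\Phi.
$$

**Step 2: the potential.** We have $\Phi^+-\Phi=-\eta\mathbb E_{\rho^\circ}f+\mathbb E_{\nu^\circ}k$. By (2.1), $\mathbb E_{\rho^\circ}A=W$. Since $\lambda\Phi\le W$,

$$
\Phi^+-\Phi\le-\tfrac78\eta W-\eta\,\mathbb E_{\rho^\circ}[\xi+u]+4\eta^2\|f\|_\rho^2.\tag{B.3}
$$

**Step 3: the value.** Because $A$ is centered, (2.1) gives

$$
J(\pi^+)-J(\pi)=\eta\langle A,f\rangle_\rho+\mathcal R_{\pi^+,\pi}(A)-\lambda D(\pi^+\|\pi).
$$

By the definition of $N$, $\langle\xi,f\rangle_\rho=\langle\xi,u\rangle_\rho-N$. With (B.1), this yields

$$
\langle A,f\rangle_\rho=\|f\|_\rho^2+N-\langle\xi,u\rangle_\rho-\langle u,f\rangle_\rho\ge\tfrac12\|f\|_\rho^2+N-\tfrac12\zeta.
$$

Lemma 3.9(a) and (B.2) now give

$$
J(\pi^+)-J(\pi)\ge\eta N-\tfrac12\eta\zeta+\eta\|f\|_\rho^2\Big(\tfrac12-8\eta\sqrt H\|A\|_\infty-4\eta\lambda\Big).\tag{B.4}
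$$

**Step 4: the drift.** Multiply (B.3) by $\lambda$ and subtract (B.4). The coefficient of $\eta\|f\|_\rho^2$ is at most $8\eta M\sqrt H-\frac12\le0$. Therefore

$$
W^+\le\big(1-\tfrac78\eta\lambda\big)W+\eta\lambda X-\eta\lambda\,\mathbb E_{\rho^\circ}u+\tfrac12\eta\zeta.
$$

If $\zeta=0$, then $u=0$ and we are done. Otherwise, (A.4) and (B.1) give

$$
|\mathbb E_{\rho^\circ}u|\le2\sqrt{\Gamma\Phi\zeta}\le\tfrac18W+8\Gamma\zeta/\lambda.
$$

Since $\Gamma\ge1$, this proves (3.1). ∎

### B.2. Proof of Theorem 3.6

As $\pi_0$ is uniform, (2.1) gives $W(0)=\mathbb E_{\rho^\circ}r-\mathbb E_{\rho_0}r\le r_{\max}$. The left side of (3.2) is $HW(\theta_T)$. Iterating (3.1) with $\zeta=0$ shows that (3.2) holds whenever

$$
X(\theta_t)\le\tfrac14W(\theta_t)+\tfrac12\mathcal E\ \text{ for all }t,\qquad\text{or}\qquad X(\theta_t)\le\tfrac34\mathcal E\ \text{ for all }t.\tag{B.5}
$$

Since $N\ge0$ and the residual is centered, (A.4) gives, at each iterate,

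$$
X\le\sqrt{\Gamma\epsilon(R)}\qquad\text{and}\qquad X\le2\sqrt{\frac{\Gamma\epsilon(R)\Phi}b}\le\frac W4+\frac{4\Gamma\epsilon(R)}{\lambda b}.
$$

These verify (B.5) for the two terms in the minimum. ∎

### B.3. Proof of Theorem 3.10

Fix an iterate $\theta$, and write $\mathcal R=\mathcal R_{\pi^\star,\pi_\theta}$. Since $\xi_\theta$ is centered, (2.3) with $w=\lambda\theta^\star$ gives

$$
\big\langle\xi_\theta,\log(\pi^\star/\pi_\theta)\big\rangle_{\rho_\theta}=\big\langle\xi_\theta,\psi_\theta^\top(\theta^\star-\theta)\big\rangle_{\rho_\theta}\ge-N(\theta)/\lambda.
$$

The first-order part of the error is thus offset by the term $N/\lambda$ in $X$, and

$$
X(\theta)\le-\mathcal R(\xi_\theta).\tag{B.6}
$$

In each case we verify the first condition in (B.5).

(i) Lemma 3.9(d) and the bound on $\epsilon(R)$ give $|\mathcal R(\xi_\theta)|\le\lambda\Phi/4\le W/4$.

For the other cases, write $\xi_\theta=\xi^{\rm in}+\xi^{\rm out}$, where $\xi^{\rm in}$ is $\xi_\theta$ clipped to $[-\tau,\tau]$. Lemma 3.9(c) gives

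$$
|\mathcal R(\xi^{\rm out})|\le5\sqrt{\Gamma\Phi\,\epsilon_\tau(R)}\le\frac W8+\frac{50\,\Gamma\epsilon_\tau(R)}\lambda.\tag{B.7}
$$

It remains to prove that $|\mathcal R(\xi^{\rm in})|\le W/8$.

(ii) For $\tau=\tau_1$, Lemma 3.9(b) gives $|\mathcal R(\xi^{\rm in})|\le6bH\tau_1\Phi=\lambda\Phi/8\le W/8$.

(iii) Let $g^\star$ be the gradient of $J(\pi_\theta)$ at $\theta^\star$. Optimality gives $\langle g^\star,\theta'-\theta^\star\rangle\le0$ for all $\theta'\in\Theta$. By (2.2), $\nabla_wL(\lambda\theta^\star,\theta^\star)=-2g^\star$. Hence $\lambda\theta^\star$ minimizes the convex function $L(\cdot,\theta^\star)$ over the ball, and $\xi_{\theta^\star}=-A^{\pi^\star}$.

Put $\bar\Phi=D(\pi_\theta\|\pi^\star)$. By (2.2), Lemma 3.9(a) and $\|A^{\pi^\star}\|_\infty\le\tau_2$,

$$
\mathbb E_{\rho_\theta}A^{\pi^\star}=\langle g^\star,\theta-\theta^\star\rangle+\mathcal R_{\pi_\theta,\pi^\star}(A^{\pi^\star})\le\tfrac\lambda2(\Phi+\bar\Phi).
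$$

On the other hand, (2.1) gives $\lambda(\Phi+\bar\Phi)=W+\mathbb E_{\rho_\theta}A^{\pi^\star}$. Therefore $\lambda(\Phi+\bar\Phi)\le2W$. For $\tau=\tau_2$, Lemma 3.9(a) now yields

$$
|\mathcal R(\xi^{\rm in})|\le4\sqrt H\,\tau_2W/\lambda=W/8.
$$

Under either hypothesis of the final assertion, $\xi^{\rm out}=0$. Then (B.7) is unnecessary, and no other step in (ii) or (iii) uses Assumption 3.1. ∎

## Appendix C. Proofs of the Lower Bounds

In every construction, $G_0>0$ and $\mathbb E_{\rho_0}[\psi_0\Xi^{\pi_0}]=0$. Hence $w_0=0$ and $\theta_t=0$ for all $t$, whatever the step-sizes. In particular, $\xi_{\theta_t}=-\Xi^{\pi_0}$.

### C.1. Proof of Theorem 3.7

Put $\delta=\max\{32\lambda b,\sqrt{\Gamma\epsilon}\}$ and $m=\Gamma\epsilon/(52\delta^2)\le1/52$. The states are $\mathsf o$ and $\mathsf u_i,\mathsf v_i$ for $i=\pm1$.

- At $\mathsf u_i$ and $\mathsf v_i$, action 1 has feature $i$ and leads to $\mathsf v_i$. Every other state-action pair has feature 0 and leads to $\mathsf o$.
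- The reward is $\delta$ at $(\mathsf v_i,1)$ and zero elsewhere.
- The initial masses are $\mu(\mathsf u_i)=m$ and $\mu(\mathsf v_i)=2m/C$. The remaining mass, at least $1/2$, is on $\mathsf o$.

**Concentrability.** Every policy has $\nu(\mathsf u_i)=m/H$ and $\nu(\mathsf u_i)+\nu(\mathsf v_i)\le2m$. Thus $\nu\le C\mu$.

**The iterates.** Under $\pi_0$, the two copies have equal masses, equal action values and opposite features. Therefore $\mathbb E_{\rho_0}[\psi_0\Xi^{\pi_0}]=0$, and all iterates are uniform.

**The approximation error.** The flow and Bellman equations give

$$
\nu^{\pi_0}(\mathsf v_i)=\frac{2m/C+\gamma m/n}{H(1-\gamma/n)}\le\frac{6m}{CH},\qquad V^{\pi_0}(\mathsf v_i)-V^{\pi_0}(\mathsf o)=\frac\delta{n-\gamma}\le\frac{2\delta}n.
$$

The value of action 1 exceeds the common value of the other actions by at most $2\delta$ at $\mathsf v_i$, and by at most $2\delta/n$ at $\mathsf u_i$. Using $n^2\ge2C$,

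$$
\epsilon(R)\le\frac2H\Big(\frac{6m}C\cdot\frac{4\delta^2}n+m\cdot\frac{4\delta^2}{n^3}\Big)\le\frac{52m\delta^2}\Gamma=\epsilon.
$$

**The gap.** Since $CH\ge4$ and $n\ge12$,

$$
J(\pi_0)-\lambda\log n\le\frac{12m\delta}{CHn}\le\frac{m\delta}4.
$$

As $\theta\to\infty$, the mass $\rho_\theta(\mathsf v_{+1},1)$ tends to $\gamma m+2m/C\ge m/2$. The policy remains uniform at $\mathsf o$, and the other states have total mass at most $4m$. Hence

$$
\liminf_{\theta\to\infty}J(\pi_\theta)-\lambda\log n\ge\frac{m\delta}2-4m\lambda\log n>\frac{3m\delta}8.
$$

For all large $R$, it follows that $\Delta_t/H\ge m\delta/8=\Gamma\epsilon/(416\delta)$. Substituting $\delta$ and using $416\cdot32<14000$ completes the proof. ∎

### C.2. Proof of Proposition 3.11

Let $B=R/\lambda\ge1$. Take states $0,1,2,3$ and actions $a=\pm1$. States $0,2,3$ are absorbing. From state 1, action $+1$ leads to state 2 and action $-1$ leads to state 3. For vectors $x,y\in[-1,1]^4$, set

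$$
\phi_{s,a}=ax_s,\qquad r(s,a)=\delta(1+ay_s).
$$

The state visitation distribution is

$$
\nu_\theta=\Big(\mu_0,\ \frac{\mu_1}H,\ \mu_2+\gamma\mu_1\frac{1+\tanh(x_1\theta)}2,\ \mu_3+\gamma\mu_1\frac{1-\tanh(x_1\theta)}2\Big).
$$

The entropy at $s$ is $\log2-\kappa(x_s\theta)$, where $\kappa(z)=z\tanh z-\log\cosh z\le\min\{z^2/2,\log2\}$. Therefore

$$
J(\pi_\theta)-J(\pi_0)=\sum_s\nu_\theta(s)\big[\delta y_s\tanh(x_s\theta)-\lambda\kappa(x_s\theta)\big].\tag{C.1}
$$

Under $\pi_0$ all states have the same value, so $\Xi^{\pi_0}(s,a)=\delta ay_s$. The iterates thus stay at zero if $\sum_s\nu_0(s)x_sy_s=0$. Both choices below satisfy this equation.

(a) For small $m>0$, take

$$
\mu=(1-m-2m^2,m,m^2,m^2),\qquad x=(x_0,1,0,1),\qquad y=(1,0,0,-1),
$$

with $x_0=(m^2+\gamma m/2)/\mu_0$ and $\delta=12\lambda/(BH)$. The hypotheses give $e^{-2B}\le\min\{B/4,1/H\}$. By (C.1),

$$
\begin{aligned}
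\lim_{m\to0}\frac{J(\pi_B)-J(\pi_0)}m&\ge\frac{\gamma\delta B}2-\frac{\lambda\log2}H-\gamma e^{-2B}(\delta+\lambda\log2)\\
&\ge\frac{\gamma\delta B}4-\frac{2\lambda\log2}H\ge\frac\lambda H\Big(\frac32-2\log2\Big)>0,
\end{aligned}
$$

where $\pi_B$ is the policy with parameter $\theta=B$. So $\Delta_0>0$ for small $m$. Since $b=1+\log2+2B\le4B$, we have $\|\xi_0\|_\infty=\delta\le2304\,\tau_1$.

(b) Put $h=\sqrt{1-\gamma}$. For $0<m\le1/4$, take

$$
\mu=(1-3m,m,m,m),\qquad x=(0,h,h^2,h^2)/B,\qquad y=(0,0,1,-1),\qquad\delta=8\lambda h.
$$

Then $\nu_\theta\le2\mu$ for all $\theta$. Since $\tanh z\ge5z/6$ on $[0,1/\sqrt2]$, (C.1) gives

$$
J(\pi_B)-J(\pi_0)\ge m\big(\gamma\delta\tanh(h)\tanh(h^2)-2\lambda h^4\big)\ge\tfrac79m\lambda h^4>0.
$$

For $\theta\in\Theta$, the two action values coincide at state 0 and differ by $2\delta$ at states 2 and 3. At state 1 they differ by $2\gamma H\delta|\tanh(h^2\theta/B)|\le2\delta$. Also $|\psi_\theta w_\theta|\le2hR/B=2\lambda h$. Therefore

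$$
\|\xi_\theta\|_\infty\le2\delta+2\lambda h=18\lambda h=576\,\tau_2.
$$

Finally, $\epsilon(R)=(2+\gamma)m\delta^2\le192m\lambda^2h^2$, while

$$
\frac{mh^4}{2B^2}\le\sigma=\sum_s\nu_{\theta^\star}(s)\,x_s^2\,\mathrm{sech}^2(x_s\theta^\star)\le3m.
$$

Hence $\epsilon(R)\le384HR^2\sigma$, and $\sigma\to0$ as $m\to0$. ∎

## Appendix D. Proofs for Sample-Based Entropy-Regularized NPG

*Proof of Proposition 4.1.* Condition on $\theta_t$. By construction, $0\le Y\le Q_{\max}$ and $\mathbb E[Y|s_0,a_0]=Q^{\pi_t}(s_0,a_0)$. Since the score is centered, the expected sample loss differs from $L(w,\theta_t)$ by a constant independent of $w$.

We use the following result [10, Theorem 2]. Consider $\alpha$-exp-concave losses with gradient norms at most $\beta$, on a compact convex subset of $\mathbb R^d$ with diameter $\varrho$. Over $n$ rounds, the online Newton step has regret $O((\alpha^{-1}+\beta\varrho)d\log n)$.

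Here $|\psi^\top w-Y|\le M$, so we may take $\alpha=1/(2M^2)$, $\beta=4M$ and $\varrho=2R\le M$. Each sample is independent of the online iterate at which its loss is evaluated. Taking expectations and using Jensen's inequality, the excess loss $\zeta_t$ of $\hat w_t$ satisfies

$$
\mathbb E[\zeta_t|\theta_t]\le\bar\zeta=O(M^2d\log n/n).
$$

With the conventions of Section 4, the bounds (B.5) established in Appendix B hold at every point of $\Theta$. Taking expectations in (3.1) and iterating adds at most $18\Gamma\bar\zeta/\lambda$ to the bound on $W(\theta_T)$. Multiplying by $H$ completes the proof. ∎
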